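\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\wh}{\widehat}
\newcommand{\cond}[1]{$(\mathscr{C}_{#1})$}
\newcommand{\old}[1]{$(\mathscr{A}_{#1})$}

\begin{document}

\begin{center}
{\Large\textbf{A short proof of consistency for smoothed functional average variance estimation}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We give a short proof that the kernel FAVE method of Affossogbe, Nkiet and Ogouyandjou consistently estimates the interest operator and the directions of the EDR space. The estimator is written in terms of the square of a projector plus a Hilbert--Schmidt operator, and this square is expanded once. Only second and fourth moment bounds and the law of large numbers are needed. The proof works under weaker assumptions than the original ones, which turn out to be mutually incompatible.

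\bigskip

\noindent\textbf{Key words:} dimension reduction; functional data; SAVE; kernel smoothing; consistency.

\section{Introduction}

When a real response $Y$ is to be explained by a random curve $X$ in $\cH=L^2([0,1])$, a common compromise between parametric and nonparametric regression is the model
\begin{equation}\label{model}
Y=\ell\big(\langle\beta_1,X\rangle,\dots,\langle\beta_K,X\rangle,\varepsilon\big),
\end{equation}
where $\ell$ is unknown and $\varepsilon$ is independent of $X$. The object to be estimated is the span $\Im$ of $\beta_1,\dots,\beta_K$, known as the effective dimension reduction (EDR) space. For vector predictors, the two classical methods are sliced inverse regression (SIR), due to Li \cite{li}, and sliced average variance estimation (SAVE), due to Cook and Weisberg \cite{cook}. Their kernel versions were studied by Zhu and Fang \cite{zhufang} and by Zhu and Zhu \cite{zhuzhu}. For curves, SIR was developed by Ferr\'e and Yao \cite{ferre,ferre2} and SAVE by Lian and Li \cite{lian}. Affossogbe, Nkiet and Ogouyandjou \cite{ano} then defined a kernel version of functional SAVE, called FAVE. Their main result is the consistency of the estimated interest operator and of its eigenvectors (Theorems 4.2 and 4.3 of \cite{ano}). Later works treat kernel SAVE for spatial data \cite{ano2} and in recursive form \cite{nkou}, functional methods based on weak conditional moments \cite{lisong}, and optimal rates for functional SIR \cite{chen}. These concern other estimators, and the proof in \cite{ano} is the only one we know for FAVE.

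That proof rests on uniform convergence of kernel estimates, a root-$n$ theorem for functional SIR, a long termwise expansion, and perturbation bounds for inverses and inverse square roots of covariance operators. In this paper we give a proof that uses none of them. Following the classical expression of the SAVE matrix as a mean square, we keep each conditional covariance attached to the inverse covariance on its left. In the population, this product is the identity plus an operator of finite rank. In the sample, it is a multiple of a projector plus a consistent estimate of that operator, so it is enough to expand its square.

Section 2 presents the interest operator and Section 3 its estimator. The theorems are stated in Section 4 and proved in Section 5, which ends by checking that our assumptions follow from those of \cite{ano}.

\section{The interest operator}

We write $\|\cdot\|_\infty$ and $\|\cdot\|_{hs}$ for the operator and Hilbert--Schmidt norms, and $x\otimes y$ for the operator $\langle x,\cdot\rangle y$. As in \cite{ano}, $X$ is centered, $Y$ has a density $f$, and $\Gamma=\E(X\otimes X)$ is injective, with eigenvalues $\alpha_1\ge\alpha_2\ge\cdots>0$. With $\mathcal B=(\langle\beta_j,X\rangle)_{j\le K}$, our first assumptions are:

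\medskip
\noindent\cond1: for each $b\in\cH$, $\E(\langle b,X\rangle|\mathcal B)$ is linear in $\mathcal B$;

\medskip
\noindent\cond2: the operator $Var(X|\mathcal B)$ is constant;

\medskip
\noindent\cond3: $\E\|X\|^4<\infty$.

\medskip
\noindent Let $r(y)=\E(X|Y=y)$, $R(y)=\E(X\otimes X|Y=y)$ and $C=R-r\otimes r$. The interest operator is
\[
\Gamma_I=\Gamma^{-1}\,\E\big(\Gamma-2C(Y)+C(Y)\Gamma^{-1}C(Y)\big).
\]
Lemma \ref{structure} below shows that it is well defined, with range in $\Im$.

\section{The kernel estimator}

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$ and let $\wh\Gamma_n=n^{-1}\sum_iX_i\otimes X_i$. For a function $T$ of $y$, possibly random, put $\E_nT=n^{-1}\sum_iT(Y_i)$. Given a kernel $\cK$ and a bandwidth $h$, the functions $f$, $m=fr$ and $M=fR$ are estimated by
\[
\big(\wh f,\wh m,\wh M\big)(y)=\frac1{nh}\sum_{i=1}^n\cK\Big(\frac{Y_i-y}{h}\Big)\,\big(1,\;X_i,\;X_i\otimes X_i\big).
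\]
For a threshold $e_n>0$, put
\[
\wh f_{e_n}=\max(\wh f,e_n),\qquad \wh r=\wh m/\wh f_{e_n},\qquad \wh R=\wh M/\wh f_{e_n},\qquad \wh C=\wh R-\wh r\otimes\wh r .
\]
Let $\Pi_D$ be the orthogonal projector onto the span $S_D$ of the first $D$ vectors of an orthonormal basis of $\cH$. Two cases are considered in \cite{ano}. With a \emph{fixed basis}, one sets $\wh\Pi_D=\Pi_D$. With \emph{principal component analysis} (PCA), $\Pi_D$ and $\wh\Pi_D$ project onto the span of the $D$ leading eigenvectors of $\Gamma$ and of $\wh\Gamma_n$ respectively. Let $\Gamma_D^{-1}$ and $\wh\Gamma_D^{-1}$ be the Moore--Penrose inverses of $\Gamma_D=\Pi_D\Gamma\Pi_D$ and $\wh\Gamma_D=\wh\Pi_D\wh\Gamma_n\wh\Pi_D$, and let $t_D$ be the least positive eigenvalue of $\Gamma_D$. The estimator of \cite{ano} is
\[
\wh\Gamma_{I,n}=\wh\Gamma_D^{-1}\Big(2\,\E_n[\wh r\otimes\wh r]+\wh\Psi-\wh\Gamma_n\Big),
\qquad\text{where}\quad \wh\Psi=\E_n\big[\wh C\,\wh\Gamma_D^{-1}\wh C\big].
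\]

\section{Asymptotic study of $\wh\Gamma_{I,n}$}

The parameters $h$ and $D$ depend on $n$. We put
\[
\rho_n=\frac1{e_n}\Big(h^k+\frac1{h\sqrt n}\Big),\qquad p_n=\mathbb P\big(f(Y)<e_n\big),
\]
and we add the following assumptions:

\medskip
\noindent\cond4: $\cK$ is bounded, compactly supported and of order $k\ge2$, that is, $\int\cK=1$ and $\int u^j\cK(u)\,du=0$ for $0<j<k$;

\medskip
\noindent\cond5: $f$, $m$ and $M$ have bounded derivatives of order $k$ on $\mathbb R$ (for $M$, in Hilbert--Schmidt norm);

\medskip
\noindent\cond6: $\Gamma_D^{-1}\Gamma b\to b$ as $D\to\infty$, for each $b\in\cH$;

\medskip
\noindent\cond7: $D\to\infty$, $e_n\to0$ and $\rho_n/t_D\to0$.

\medskip
\noindent Assumption \cond6 is automatic for PCA, where $\Gamma_D^{-1}\Gamma=\Pi_D$. Since $t_D\le\alpha_1$, assumption \cond7 implies $\rho_n\to0$, $h\to0$ and $n^{-1/2}=o(\rho_n)$.

\begin{theorem}\label{main}
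Under assumptions \cond1 to \cond7,
\[
\|\wh\Gamma_{I,n}-\Gamma_I\|_\infty=o_p(1)
\quad\text{and}\quad
\|\wh\Gamma_{I,n}-\Gamma_I\|_{hs}=o_p(1)+O_p\big(p_n\sqrt D\big).
\]
\end{theorem}

\begin{remark}\rm
The hypotheses of Theorem 4.2 of \cite{ano} imply \cond1 to \cond7 and $p_n\sqrt D\to0$, so that theorem follows in both norms. Those hypotheses cannot in fact hold all together, whereas ours can, and our proofs make no use of the incompatibility. These points are verified in Section \ref{compare}.
\end{remark}

For the directions we suppose, as in \cite{ano}, that $\beta_1,\dots,\beta_K$ are unit eigenvectors of $\Gamma_I$ with eigenvalues $\lambda_1>\dots>\lambda_K>0$. Let $\wh\beta_j$ be a unit eigenvector of $\wh\Gamma_{I,n}$ for its $j$-th largest eigenvalue, with the sign fixed by $\langle\wh\beta_j,\beta_j\rangle\ge0$.

\begin{theorem}\label{directions}
Under assumptions \cond1 to \cond7, $\|\wh\beta_j-\beta_j\|=o_p(1)$ for $j=1,\dots,K$.
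\end{theorem}

\begin{remark}\rm
This contains Theorem 4.3 of \cite{ano}. With $h$ and $e_n$ chosen as there, $\rho_n=o(n^{-1/4})$, so it is enough that $n^{1/4}t_D$ stays away from $0$. In \cite{ano} one needs $n^\gamma t_D^2\to\infty$ for the operator and $n^\gamma t_D^{5/2}\to\infty$ for the directions, with $\gamma<1/4$. The further hypothesis $\|\wh\Gamma_D-\Gamma_D\|_\infty=o_p(t_D)$ made there is not required here.
\end{remark}

In \cite{ano}, consistency is reached through an intermediate rate for $\wh\Psi$ as an estimator of $\Psi_D=\E\big(C(Y)\Gamma_D^{-1}C(Y)\big)$. We do not need this step, but we record what our lemmas give for it. Put $\tau_n=\E\big(\|R(Y)\|_{hs}^2\mathbf 1_{\{f(Y)<e_n\}}\big)$.

\begin{theorem}\label{rate}
Under assumptions \cond1 to \cond6, if $e_n\to0$, $\rho_n\to0$ and $\|\wh\Gamma_D-\Gamma_D\|_\infty=o_p(t_D)$, then
\[
\|\wh\Psi-\Psi_D\|_{hs}=O_p\Big(\frac{\rho_n+\tau_n}{t_D}\Big)+O_p(1)\,\|\wh\Gamma_D-\Gamma_D\|_{hs}.
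\]
For a fixed basis the last term can be omitted.
\end{theorem}

\begin{remark}\rm
It is assumed in \cite{ano} that $\tau_n=o(n^{-1/2})$. For a fixed basis we thus recover the rate of Theorem 4.1 of \cite{ano}, without its logarithm. For PCA we recover it only when the last term is small enough. This is the case if $\|\wh\Gamma_D-\Gamma_D\|_\infty=O_p(n^{-1/2})$, because $\wh\Gamma_D-\Gamma_D$ has rank at most $2D\le2\,\mathrm{tr}(\Gamma)/t_D$. Such a root-$n$ bound is used, without being assumed, at the end of the proof of Lemma 6.3 of \cite{ano}.
\end{remark}

\section{Proofs}

Let $P$ be the orthogonal projector onto $\Gamma\Im$. As $\Im$ is finite-dimensional, the operator $\Gamma^{-1}P$ is bounded. We put
\[
A=\wh\Gamma_D^{-1},\qquad Q=A\wh\Gamma_n,\qquad w=\frac{f}{\max(f,e_n)},\qquad \|T\|_n=\big(\E_n\|T\|_{hs}^2\big)^{1/2},
\]
and $c$ denotes a positive constant that may change from line to line. If $\zeta_1,\dots,\zeta_n$ are i.i.d.\ centered variables in a separable Hilbert space, then
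\begin{equation}\label{moment}
\E\|\zeta_1+\dots+\zeta_n\|^q\le3n^{q/2}\,\E\|\zeta_1\|^q\qquad(q=2,4).
\end{equation}
Indeed, on expanding the left side, the terms in which some index occurs only once vanish, and at most $3n^{q/2}$ terms remain. In particular, $\delta_n:=\|\wh\Gamma_n-\Gamma\|_{hs}=O_p(n^{-1/2})$.

\subsection{Preliminary results}

The first lemma restates the known property behind SIR and SAVE (\cite{li,cook,ferre,lian}). We include its proof.

\begin{lemma}\label{structure}
Under \cond1 to \cond3, both $T=R(Y)-\Gamma$ and $T=r(Y)\otimes r(Y)$ satisfy $T=PTP$ almost surely. Hence
\[
U=\Gamma^{-1}(R-\Gamma),\qquad V=\Gamma^{-1}(r\otimes r),\qquad F=U-V,
\]
evaluated at $Y$, are well defined and have square integrable Hilbert--Schmidt norms. Moreover $\E U(Y)=0$ and $\Gamma_I=\E\big(F(Y)^2\big)$.
\end{lemma}

\noindent\textit{Proof.} Choose a basis $(b_j)$ of $\Im$ such that the variables $\langle b_j,X\rangle$ are orthonormal. In \cond1, the coefficient of $\langle b_j,X\rangle$ is then $\langle b,\Gamma b_j\rangle$, so that
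\[
X':=\E(X|\mathcal B)=\sum_j\langle b_j,X\rangle\,\Gamma b_j\in\Gamma\Im .
\]
By \cond2, $\E(X\otimes X|\mathcal B)-X'\otimes X'$ is constant. By (\ref{model}), $X$ and $Y$ are independent given $\mathcal B$. Therefore
\[
r(Y)=\E(X'|Y),\qquad R(Y)-\Gamma=\E(X'\otimes X'|Y)-\E(X'\otimes X'),
\]
which gives $T=PTP$. Since $\Gamma^{-1}P$ is bounded, the integrability follows from \cond3, and $\E U(Y)=0$. Finally $C=\Gamma(I+F)$, so $\Gamma-2C+C\Gamma^{-1}C=\Gamma F^2$. \hfill$\Box$

\medskip

The kernel estimates are needed only in mean square at the sample points, where the usual leave-one-out device applies.

\begin{lemma}\label{kernel}
Under \cond3 to \cond5, if $\rho_n\to0$, then
\[
\|\wh R-wR\|_n=O_p(\rho_n)\quad\text{and}\quad\|\wh r\otimes\wh r-w^2\,r\otimes r\|_n=O_p(\rho_n).
\]
\end{lemma}

\noindent\textit{Proof.} Let $(Z,q)$ be $(1,4)$, $(X,4)$ or $(X\otimes X,2)$, so that $\E\|Z\|^q<\infty$. Put $\mu(y)=\E(Z|Y=y)$ and $g=f\mu$, and let $\wh g$ be the kernel estimate of $g$. By Taylor's formula, $\E\wh g(y)=\int\cK(u)g(y+hu)\,du$ is within $ch^k$ of $g(y)$. Since $\cK$ is bounded, (\ref{moment}) then gives
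\begin{equation}\label{pointwise}
\big(\E\|\wh g(y)-g(y)\|^q\big)^{1/q}\le c\Big(h^k+\frac1{h\sqrt n}\Big)=c\,e_n\rho_n\qquad\text{for every }y.
\end{equation}
Let $\widetilde g$ and $\widetilde f$ be the estimates obtained when $(X_1,Y_1)$ is replaced by a new independent copy $(X_0,Y_0)$. The map $t\mapsto\max(t,e_n)$ is $1$-Lipschitz, so at every point
\begin{align*}
e_n\big\|\wh g/\wh f_{e_n}-w\mu\big\|&\le\|\wh g-g\|+\|\mu\|\,|\wh f-f|\\
&\le\|\widetilde g-g\|+\|\mu\|\,|\widetilde f-f|+\frac c{nh}\big(\|Z_0\|+\|Z_1\|+\|\mu\|\big).
\end{align*}
Evaluate this at $Y_1$, which is independent of $(\widetilde g,\widetilde f)$. Applying (\ref{pointwise}) conditionally on $Y_1$, and using $\E\|\mu(Y)\|^q\le\E\|Z\|^q$, we get
\[
\E\big\|(\wh g/\wh f_{e_n}-w\mu)(Y_1)\big\|^q\le c\rho_n^q .
\]
By symmetry the same bound holds at each $Y_i$. For $Z=X\otimes X$, Markov's inequality gives the first claim. For $Z=X$, it gives $\E_nd^4=O_p(\rho_n^4)$, where $d=\|\wh r-wr\|$. The second claim follows from $\|\wh r\otimes\wh r-w^2r\otimes r\|_{hs}\le d^2+2d\|r\|$, the Cauchy--Schwarz inequality and $\E_n\|r\|^4=O_p(1)$. \hfill$\Box$

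\medskip

The operator $A$ has to approximate $\Gamma^{-1}$ only on the finite-dimensional space $\Gamma\Im$.

\begin{lemma}\label{inverse}
Under \cond3, \cond6 and \cond7, we have $\|A\|_\infty=O_p(1/t_D)$, $\|Q\|_\infty=O_p(1)$, and
\[
\|AP-\Gamma^{-1}P\|_\infty=o_p(1),\qquad\|PQ-P\|_\infty=o_p(1).
\]
\end{lemma}

\noindent\textit{Proof.} As $\delta_n=o_p(t_D)$, we may work on the event $\delta_n\le t_D/2$. In both cases of Section 3, the min-max principle shows that the $D$-th eigenvalue of $\wh\Gamma_D$ is at least $t_D-\delta_n$. Hence $\wh\Gamma_D$ has rank $D$, $\|A\|_\infty\le2/t_D$ and
\[
\|Q-A\Gamma\|_\infty=\|A(\wh\Gamma_n-\Gamma)\|_\infty=o_p(1).
\]
We claim that $\|Q\|_\infty=O_p(1)$ and that $A\Gamma b\to b$ in probability for each $b\in\cH$. For a fixed basis, $A\wh\Gamma_n\Gamma_D^{-1}=\Gamma_D^{-1}$ and $A\Gamma\Gamma_D^{-1}=A$, so
\begin{equation}\label{resolvent}
A=\big(I-A(\wh\Gamma_n-\Gamma)\big)\Gamma_D^{-1}.
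\end{equation}
The claim then follows from \cond6, which also gives $\sup_D\|\Gamma_D^{-1}\Gamma\|_\infty<\infty$ by the Banach--Steinhaus theorem. For PCA, $Q=\wh\Pi_D$ has norm $1$, and $\|(I-Q)\wh\Gamma_n\|_\infty$ is the $(D+1)$-th eigenvalue of $\wh\Gamma_n$. Thus $\|(I-Q)\Gamma\|_\infty\le\alpha_{D+1}+2\delta_n=o_p(1)$, and the claim follows because $\Gamma$ has dense range.

Taking $b=\beta_1,\dots,\beta_K$ yields $AP\to\Gamma^{-1}P$ in norm, in probability. Consequently $(PQ)^*=\wh\Gamma_nAP\to P$ in the same sense. \hfill$\Box$

\subsection{Proofs of the theorems}

\subsubsection{Proof of Theorem \ref{main}}

Put $\wh U=A(\wh R-w\wh\Gamma_n)$, $\wh V=A(\wh r\otimes\wh r)$ and $\wh F=\wh U-\wh V$, so that $A\wh C=wQ+\wh F$. From $QA=A\wh\Gamma_DA=A$ we get $Q^2=Q$ and $Q\wh F=\wh F$. Since $A\wh\Psi=\E_n[(A\wh C)^2]$, we have the exact identity
\begin{align}
\wh\Gamma_{I,n}&=\E_n\big[2\wh V+(wQ+\wh F)^2\big]-Q\nonumber\\
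&=\E_n\big[2\wh V+w\wh F+w\wh FQ+\wh F^2\big]-\E_n[1-w^2]\,Q.\label{square}
\end{align}
Write $T\approx T'$ when $\|T-T'\|_n=o_p(1)$. Then
\[
\wh U\approx w\,AP(R-\Gamma)\approx wU\approx U,\qquad
\wh V\approx w^2AP(r\otimes r)\approx w^2V\approx V.
\]
In each chain, the first step uses Lemmas \ref{structure} and \ref{kernel} together with $\|A\|_\infty(\rho_n+\delta_n)=o_p(1)$. The second uses Lemma \ref{inverse}. The third uses Markov's inequality and dominated convergence, as $0\le w\le1$ and $w(Y)\to1$ almost surely. It follows that $\wh F\approx F$ and $w\wh F\approx F$. By Lemmas \ref{structure} and \ref{inverse} again,
\[
w\wh FQ\approx FQ=FPQ\approx FP=F.
\]
Now $\|\E_nT\|_{hs}\le\|T\|_n$, $\|\E_n[TT']\|_{hs}\le\|T\|_n\|T'\|_n$ and $\|F\|_n=O_p(1)$. So, in Hilbert--Schmidt norm, the first term of (\ref{square}) equals
\[
\E_n[2V+2F+F^2]+o_p(1)=\E_n[2U+F^2]+o_p(1)=\Gamma_I+o_p(1),
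\]
by Lemma \ref{structure} and the law of large numbers for integrable variables in a separable Hilbert space.

For the second term, $0\le1-w^2\le\mathbf 1_{\{f<e_n\}}$ gives $\E_n[1-w^2]=O_p(p_n)$, and $p_n\to0$ because $f(Y)>0$ almost surely. Since $\|Q\|_\infty=O_p(1)$ and $\|Q\|_{hs}\le\sqrt D\,\|Q\|_\infty$, both assertions follow. \hfill$\Box$

\subsubsection{Proof of Theorem \ref{directions}}

By Theorem \ref{main}, it suffices to recall the classical continuity of simple eigenvectors \cite[Chapter IV]{kato}. As $\Gamma_I$ has rank at most $K$, its spectrum is $\{0,\lambda_1,\dots,\lambda_K\}$ and each $\lambda_j$ is algebraically simple. Take open discs with disjoint closures centered at these $K+1$ points, and let $T$ be a real finite-rank operator tending to $\Gamma_I$ in norm. By the Neumann series, $(z-T)^{-1}$ eventually exists outside the discs and converges uniformly there to $(z-\Gamma_I)^{-1}$.

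The integral $E_j(T)=(2\pi i)^{-1}\oint(z-T)^{-1}dz$ around the disc centered at $\lambda_j$ is a projector onto the sum of the generalized eigenspaces of the enclosed eigenvalues. It converges to $E_j(\Gamma_I)$. It eventually has rank one, because projectors at distance less than $1$ have equal ranks. This disc then contains a single eigenvalue of $T$, which is simple, and real by conjugation symmetry. All remaining eigenvalues lie in the disc centered at $0$. So $E_j(T)\beta_j$ spans the eigenspace of the $j$-th largest eigenvalue of $T$, and it tends to $\beta_j$. The same is true after normalization. \hfill$\Box$

\subsubsection{Proof of Theorem \ref{rate}}\label{proofrate}

An integrable function with bounded $k$-th derivative is bounded, and so is its first derivative. Indeed, its Taylor polynomial of degree $k-1$ at $y$ is bounded in $L^1(y,y+1)$ uniformly in $y$, and this norm controls the coefficients. In particular $M$ is bounded.

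By the min-max principle, with probability tending to one, $\wh\Gamma_D$ has rank $D$ and $\|A\|_\infty\le2/t_D$. With $A_0=\Gamma_D^{-1}$, write
\[
\wh\Psi-\Psi_D=\E_n[\wh CA\wh C-CAC]+(\E_n-\E)[CA_0C]+\E_n[C(A-A_0)C].
\]
The operators $C$ and $wR-w^2r\otimes r$ agree on $\{f\ge e_n\}$, and their Hilbert--Schmidt norms are at most $2\|R\|_{hs}$ because $0\le r\otimes r\le R$. So Lemma \ref{kernel} bounds the first term by $O_p((\rho_n+\tau_n)/t_D)$.

In the second term, the set $\{f<e_n\}$ contributes $O_p(\tau_n/t_D)$. On its complement $\|R\|_{hs}\le c/e_n$, hence $\|CA_0C\|_{hs}\le c\|R\|_{hs}/(e_nt_D)$. By (\ref{moment}), this part contributes $O_p(1/(e_nt_D\sqrt n))=O_p(\rho_n/t_D)$.

Since $C=\Gamma(I+F)=(I+F)^*\Gamma$, the third term is $O_p(1)\|\Gamma(A-A_0)\Gamma\|_{hs}$. For a fixed basis, this norm is $O_p(1/(t_D\sqrt n))$ by (\ref{resolvent}) and \cond6. For PCA, $\Gamma A_0\Gamma=\Gamma_D$ and $\wh\Gamma_nA\wh\Gamma_n=\wh\Gamma_D$, so it equals $\|\wh\Gamma_D-\Gamma_D\|_{hs}+O_p(1/(t_D\sqrt n))$. \hfill$\Box$

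\subsection{Comparison with the original assumptions}\label{compare}

Here \old1 to \old{11} denote the assumptions of \cite{ano}.

\medskip
\noindent\textbf{They imply ours.} Assumptions \old1 to \old3 are \cond1 to \cond3, and \old7 gives \cond4. Assumption \old8 is \cond5; its third bound is printed with $m$ but stands for $M$, as in Lemma 6.1 of \cite{ano}.

In \old9, $h\sim n^{-c_1}$ and $e_n\sim n^{-c_2}$ with $c_1,c_2>0$, $kc_1-c_2>1/2$ and $c_1+c_2<1/4$. Hence $\rho_n=o(n^{-1/4})$. As $t_D\le\alpha_1$, either of the conditions $n^\gamma t_D^2\to\infty$ and $n^\gamma t_D^{5/2}\to\infty$ gives $n^{1/4}t_D\to\infty$, and so \cond7.

Assumption \old{10} includes $\tau_n=o(n^{-1/2})$. By Lemma \ref{structure},
\[
\|R(Y)\|_{hs}\ge\|(I-P)R(Y)\|_{hs}=\|(I-P)\Gamma\|_{hs}>0,
\]
so $p_n=o(n^{-1/2})$. Since $D\le\mathrm{tr}(\Gamma)/t_D=o(n^{1/4})$, we get $p_n\sqrt D\to0$.

Finally, the setting of \cite[Section 3]{ano} includes the identity $\Gamma_D^{-1}=\Pi_D\Gamma^{-1}\Pi_D$ for the pseudo-inverse. Given $x\in S_D$, put $u=\Gamma^{-1}x$ and $v=\Pi_Du=\Gamma_D^{-1}x$. Then $\langle\Gamma u,u\rangle$, $\langle\Gamma u,v\rangle$ and $\langle\Gamma v,v\rangle$ all equal $\langle x,v\rangle$, so $\langle\Gamma(u-v),u-v\rangle=0$ and $u=v$. Thus $\Gamma S_D=S_D$ and $\Gamma_D^{-1}\Gamma=\Pi_D$, which gives \cond6.

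\medskip
\noindent\textbf{They are incompatible.} There are three separate reasons. First, the kernel of \cite{ano} is nonnegative, and so cannot have order $k>2$. Second, \old4 requires $\Gamma^{-1}C(Y)=I+F(Y)$ to be Hilbert--Schmidt, which is impossible since $F(Y)$ is and $I$ is not. Third, \old8 makes $f$ Lipschitz (see Section \ref{proofrate}). For large $n$, $f$ takes the value $e_n/2$, and then stays in $[e_n/4,3e_n/4]$ on an interval of length $ce_n$. Hence $p_n\ge ce_n^2$, which contradicts $p_n=o(n^{-1/2})$ because $c_2<1/4$.

\medskip
\noindent\textbf{Ours can be satisfied.} We allow signed kernels and assume neither \old4 nor \old{10}. Let $Y=\langle\beta_1,X\rangle+\varepsilon$ with $X$ and $\varepsilon$ Gaussian. Then \cond1 to \cond3 hold, and $\Gamma_I$ has range $\mathbb R\beta_1$. So does \cond5 hold, because $f$ is a Gaussian density and $r$, $R$ are polynomials. Take PCA, any kernel as in \cond4, and $h$, $e_n$ as in \old9. Then \cond7 holds and $p_n\sqrt D\to0$ whenever $D$ grows slowly enough.

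\medskip
\noindent\textbf{The condition on a fixed basis is necessary.} Assumption \cond6 is the usual convergence condition for projection methods in ill-posed problems, and it can fail \cite{seidman}. In that case the operators $\Gamma_D^{-1}\Gamma$, which act as the identity on $S_D$, are not uniformly bounded. So there is $\beta_1$ such that $u_D=\Gamma_D^{-1}\Gamma\beta_1$ satisfies $\|u_D\|\to\infty$ along a subsequence. As $\|\Gamma^{1/2}u_D\|\le\|\Gamma^{1/2}\beta_1\|$, the vector $u_D/\|u_D\|$ tends weakly to $0$ along it. In the Gaussian model above with $D$ fixed, $A\to\Gamma_D^{-1}$ in probability, so (\ref{square}) and Lemmas \ref{structure} and \ref{kernel} put $\wh\Gamma_{I,n}$ within $o_p(1)$ of an operator with range in $\mathbb Ru_D$. Hence $\wh\Gamma_{I,n}$ does not converge to $\Gamma_I$ when $D$ moves slowly enough along the subsequence.

\end{document}
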